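# Sharp bounds for the linear programming relaxation of the TGOSPA metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory generalized optimal sub-pattern assignment (TGOSPA) metric is defined by an integer program, but for large tracking scenarios one computes its linear programming relaxation instead. We determine how far apart the two can be. For $K$ trajectories on $T$ time steps, the worst-case ratio is $\Theta(\log\min(K,T))$ when the exponent of the metric is $p=1$, and $\Theta(\min(T,K^{1-1/p})^{1/p})$ for every $p>1$. The upper bounds come from polynomial-time rounding, and the lower bounds hold for targets on a line. For $p>1$, it is NP-hard to improve on the factor $T^{1/p}$ by more than a constant. For $p=1$, the Unique Games Conjecture implies hardness of approximation within a factor of order $\sqrt{\log T}$.

**Index terms:** Estimation, multiple target tracking, optimization, approximation algorithms, computational complexity.

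## I. Introduction

A multiple target tracker is evaluated by comparing its trajectories with the ground truth. The TGOSPA metric [1] does this by choosing an assignment at each time step and charging for localization errors, missed and false targets, and track switches. The switches couple the assignments, which makes the metric expensive to evaluate. Following an idea in [2], the authors of [1] therefore also introduce a linear programming (LP) relaxation. Nevelius Wernholm, Wärnsäter and Ringh [3] show how to approximate the relaxed metric quickly by entropy regularized optimal transport.

This leaves the question of what the computed number says about the metric itself. The relaxation is not always tight [4, Prop. 4], but to our knowledge neither its worst-case error nor the approximability of the exact metric has been determined.

The closest results concern multistage perfect matching. With arbitrary costs, that problem is hard to approximate within almost linear factors [5], [6]. With metric costs, it is APX-hard and has a 3-approximation for two or three stages [6]. Other multistage objectives are treated in [7], and the stability of metric matchings under updates in [8], [9].

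In this paper, we show that the largest ratio between the exact metric $d$ and the relaxed metric $\bar d$, over scenarios with at most $K\ge2$ trajectories and $T\ge2$ time steps, is

$$
\sup \frac{d}{\bar d}=
\begin{cases}
\Theta\big(\log\min(K,T)\big), & p=1,\\[2pt]
\Theta\big(\min(T,K^{1-1/p})^{1/p}\big), & p>1.
\end{cases}
\tag{1}
$$

Thus, for the common choice $p=2$, the relaxation can be too small by a factor of order $\sqrt T$. We also show that, for $p>1$, no polynomial-time method has a better dependence on $T$ unless P = NP. For $p=1$, we rule out every constant factor under the Unique Games Conjecture.

The proofs draw on several earlier ideas. The rounding shortcuts alternating paths, as in two-stage matching [6], [8], over a hierarchy of time scales like the one used for strings in [10]. The scenarios for $p=1$ are drawn on nonorientable surfaces from Penner's construction [11], [12], which are retiled by moves similar to those in [13]. Nonorientability is known to separate integer from fractional fillings in geometry and in free groups; see [14], [15]. Summing lower bounds over time scales is familiar from data structures [16].

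## II. Background

This section defines the two metrics and states the hardness results that we use. The parameters $p\ge1$ and $c,\gamma>0$ are fixed throughout. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on these parameters, and $A\asymp B$ if also $B\lesssim A$. Let $[T]=\{1,\dots,T\}$.

### A. TGOSPA and Its Relaxation

A trajectory is a sequence $x=(x^1,\dots,x^T)$ in $\mathbb R^N\cup\{\varnothing\}$. It is *alive* at time $t$ if $x^t\ne\varnothing$, and *empty* if it is never alive. Define the pseudometric

$$
\rho_t(x,y)=
\begin{cases}
\min(\|x^t-y^t\|,c), & \text{if both are alive at } t,\\
0, & \text{if neither is},\\
c/2^{1/p}, & \text{otherwise},
\end{cases}
$$

and put $D^t=\rho_t^p$.

Let $\mathbf X=\{x_1,\dots,x_m\}$ be the ground truths and $\mathbf Y=\{y_1,\dots,y_n\}$ the estimates, all nonempty, and let $K=m+n$. A trajectory belonging to both sets counts as two objects. Let $x_{m+1}$ and $y_{n+1}$ be empty; weight placed on them represents being unassigned.

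Consider nonnegative $(m+1)\times(n+1)$ matrices $W^1,\dots,W^T$ whose first $m$ rows and first $n$ columns each sum to one. Their cost is

$$
\sum_{t=1}^T\sum_{i,j}D^t(x_i,y_j)W^t_{ij}
+\frac{\gamma^p}{2}\sum_{t=1}^{T-1}\sum_{i\le m,\,j\le n}|W^{t+1}_{ij}-W^t_{ij}|.
\tag{2}
$$

We call the two terms the *localization cost* and the *switching cost*. The minimum of (2) is $\bar d^{\,p}$, and the minimum over binary matrices is $d^p$. Hence $\bar d\le d$. Appending time steps at which nothing is alive changes neither value. To approximate $d$ within a factor $\lambda$ means to compute a number in $[d,\lambda d]$.

### B. Two Hard Constraint Problems

There are absolute constants $\Delta$ and $\kappa>0$ for which the following statements hold for every sufficiently small fixed $\varepsilon>0$. In both, the input has $q$ constraints, and each variable occurs in between $1$ and $\Delta$ of them.

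**(H1)** For linear equations modulo 2 with at most three variables each, it is NP-hard to distinguish whether the minimum number of violated equations is at most $\varepsilon q$ or at least $\kappa q$.

**(H2)** Assume the Unique Games Conjecture. For constraints $f(i)=\pm f(i')$ on variables with values $\pm1$, it is NP-hard to distinguish whether the minimum number of violated constraints is at most $\varepsilon q$ or at least $\kappa\sqrt\varepsilon\,q$.

These are Håstad's theorem [17] and the Max-Cut theorem of [18], [19], each combined with the expander degree reduction of [20].

## III. Rounding the Relaxed Metric

In this section, we prove the upper bounds in (1). We first extract a partial matching for each time window. We then show how to turn flows into assignments. Finally, we combine the matchings along nested windows.

### A. Matchings on Time Windows

As in [2], pad both sets with empty trajectories so that each has $K$ members. Take a feasible solution of the relaxation. Let $V^t$ be the upper left $m\times n$ block of $W^t$, and let $r^t,s^t$ be the vectors of unassigned weights. Then

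$$
P^t=\begin{pmatrix}V^t&\operatorname{diag}(r^t)\\ \operatorname{diag}(s^t)&(V^t)^\top\end{pmatrix}
$$

is doubly stochastic and has the same localization cost. In the entrywise norm, $\|P^{t+1}-P^t\|_1\le4\|V^{t+1}-V^t\|_1$. Conversely, perfect matchings of the padded sets give binary assignments with the same localization cost and no more changes.

For an interval $I\subseteq[T]$, define

$$
D^I=\sum_{t\in I}D^t,\qquad
\ell(I)=\sum_{t\in I}\langle D^t,P^t\rangle,\qquad
\omega(I)=\sum_{t,t+1\in I}\|P^{t+1}-P^t\|_1 .
$$

Write $\ell=\ell([T])$ and $\omega=\omega([T])$. Then $\ell+\omega$ is at most a constant times (2). A cost applied to a set of edges means its sum over that set. The *deficiency* of a matching $M$ is $\operatorname{def}(M)=K-|M|$.

**Lemma 1.** *For every interval $I$, one can find in polynomial time a matching $M_I$ with $D^I(M_I)\le2\ell(I)$ and $\operatorname{def}(M_I)\le\omega(I)$.*

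*Proof.* Let $Q$ be the entrywise minimum of $P^t$ over $t\in I$. Its total mass is at least $K-\omega(I)/2$, and $\langle D^I,Q\rangle\le\ell(I)$. Since $Q$ is doubly substochastic, it is the mean of a random matching. By Markov's inequality, this matching has deficiency at most $\omega(I)$ with probability at least $1/2$. Conditioned on that event, its expected cost is at most $2\ell(I)$. A minimum-cost matching with the required number of edges therefore has both properties. ∎

If $\omega<1$, then $M_{[T]}$ is perfect, and using it at all times costs at most $2\ell$. We may thus assume $\omega\ge1$.

A *hierarchy* is a sequence $\mathcal I_0=\{[T]\},\mathcal I_1,\dots,\mathcal I_k$ of successively finer partitions into intervals, such that $M_I$ is perfect for every $I\in\mathcal I_k$. The parent of $I\in\mathcal I_j$ is denoted by $I'\in\mathcal I_{j-1}$.

**Lemma 2.** *For every $b\ge2$ there is a hierarchy of depth $k=\lceil\log_bK\rceil$ such that, for $1\le j\le k$, we have $|\mathcal I_j|\le4\omega$ and*

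$$
\sum_{I\in\mathcal I_j}\big(\operatorname{def}(M_I)+\operatorname{def}(M_{I'})\big)\le8b\,\omega .
\tag{3}
$$

*There is also a hierarchy of depth $\lceil\log_2T\rceil$ satisfying (3) with $b=2$.*

*Proof.* Put $\theta_j=\max(1,K/b^j)$. To obtain $\mathcal I_j$, split each interval of $\mathcal I_{j-1}$ from left to right into maximal intervals with $\omega(I)<\theta_j$. Each cut accounts for at least $\theta_j$ of the variation, so

$$
|\mathcal I_j|\le1+\omega\sum_{i=1}^j\theta_i^{-1}\le1+3\omega/\theta_j .
$$

Both deficiencies in (3) are at most $\min(\omega,\theta_{j-1})$, which gives (3). Since $\theta_k=1$, the matchings at the last level are perfect.

For the second hierarchy, bisect until all intervals are singletons. The sum in (3) is then at most $3\omega$. ∎

### B. From Flows to Assignments

For $p=1$, an assignment may be routed through intermediate trajectories.

**Lemma 3.** *Let $p=1$, and let $F^1,\dots,F^T$ be directed multigraphs on a finite family of trajectories containing $\mathbf X$ and $\mathbf Y$. Suppose that, at every nonempty trajectory, out-degree minus in-degree equals $1$ on $\mathbf X$, $-1$ on $\mathbf Y$, and $0$ elsewhere. Then one can find in polynomial time binary assignments of cost*

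$$
\lesssim\sum_t\rho_t(F^t)+\sum_{t<T}|F^t\triangle F^{t+1}| .
$$

*Proof.* At each nonempty trajectory, pair incoming arcs with outgoing arcs. Leave one outgoing arc unpaired at each ground truth, and one incoming arc at each estimate. This decomposes $F^t$ into trails. Each open trail starts at a ground truth or an empty trajectory, and ends at an estimate or an empty trajectory.

Assign $x\in\mathbf X$ to $y\in\mathbf Y$ when they are the ends of a trail, and leave all others unassigned. By the triangle inequality, the localization cost at time $t$ is at most $\rho_t(F^t)$.

When passing to $F^{t+1}$, keep every pair whose arcs both survive, keep surviving unpaired arc ends unpaired, and complete the pairing arbitrarily. Only $O(|F^t\triangle F^{t+1}|)$ arc ends are affected, and a trail containing none of them is unchanged. This bounds the switching cost. ∎

### C. The Rounding Guarantee

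**Theorem 1.** *Let $K,T\ge2$. Every feasible solution of the relaxation can be rounded in polynomial time to binary assignments, increasing the cost (2) by a factor $O(\log\min(K,T))$ if $p=1$, and by a factor $O(\min(T,K^{1-1/p}))$ if $p>1$.*

*Proof. The case $p=1$.* Take the shallower hierarchy of Lemma 2 with $b=2$. For each interval $I$ below the root, direct the edges of $M_I\setminus M_{I'}$ from ground truths to estimates, and those of $M_{I'}\setminus M_I$ the other way. They form directed paths and cycles. Discard the cycles, and replace each path by one arc between its ends. The resulting set $A_I$ satisfies

$$
|A_I|\le\operatorname{def}(M_I)+\operatorname{def}(M_{I'}),\qquad
D^I(A_I)\le D^I(M_I)+D^I(M_{I'}).
$$

Let $F^t$ consist of $M_{[T]}$, directed toward the estimates, and all $A_I$ with $t\in I$. The net degrees telescope to those of a perfect matching at the last level. Each level contributes at most $4\ell$ to $\sum_t\rho_t(F^t)$ and, by (3), $O(\omega)$ arc changes. Lemma 3 gives cost $\lesssim k(\ell+\omega)$.

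*The case $p>1$.* For the factor $T$, complete $M_{[T]}$ arbitrarily to a perfect matching and use it at all times. This costs at most $2\ell+c^pT\omega$.

For the other factor, take the first hierarchy with $b=\max(2,K^{1-1/p})$. Its depth is at most $\lceil p/(p-1)\rceil$, a constant. By Minkowski's inequality, $\rho_I=(D^I)^{1/p}$ is a pseudometric.

We define matchings $\widehat M_I$ from the root down, starting with $\widehat M_{[T]}=M_{[T]}$. Consider each component of $\widehat M_{I'}\triangle M_I$ that is a path

$$
x_0\,y_1\,x_1\cdots y_z\,x_z\,y_{z+1}
$$

beginning and ending with edges of $M_I$. Put $i_0=0$. Let $i_{j+1}$ be the largest $i>i_j$ for which the subpath from $x_{i_j}$ to $y_i$ has $\rho_I$-length at most one, or $i_j+1$ if there is no such $i$. Stop when $i_g=z+1$. Insert the $g$ edges $x_{i_j}y_{i_{j+1}}$ into $\widehat M_{I'}$, and delete the edges $x_{i_j}y_{i_j}$ with $0<j<g$. Doing this on all such paths gives $\widehat M_I$.

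Each path increases the size of the matching by one, so $\operatorname{def}(\widehat M_I)\le\operatorname{def}(M_I)$. The matchings at the last level are therefore perfect, and we output them.

For $j\le g-2$, the subpath from $x_{i_j}$ to $y_{i_{j+1}+1}$ has length greater than one. Every edge lies in at most two of these subpaths. Hence the number $g_I$ of edges inserted at $I$ satisfies

$$
g_I\le\operatorname{def}(M_{I'})+2\rho_I(\widehat M_{I'})+2\rho_I(M_I).
$$

For every pseudometric $\sigma$, the construction gives $\sigma(\widehat M_I)\le2\sigma(\widehat M_{I'})+\sigma(M_I)$. Since the depth is constant,

$$
g_I\lesssim\operatorname{def}(M_{I'})+\sum_J\rho_I(M_J),
$$

where $J$ ranges over $I$ and its ancestors. Hölder's inequality gives

$$
\rho_I(M_J)\le K^{1-1/p}D^I(M_J)^{1/p}\le b\big(1+D^I(M_J)\big).
$$

Summing and using Lemmas 1 and 2, we obtain $\sum_Ig_I\lesssim b(\ell+\omega)$.

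An edge inserted at $I$ is used only during $I$, and it either belongs to $M_I$ or has $D^I$-cost at most one. The localization cost is thus at most $2(k+1)\ell+\sum_Ig_I$. The at most $2g_I$ modifications made at $I$ contribute to the switching cost only at the two ends of $I$. The total cost is $\lesssim b(\ell+\omega)$. ∎

**Remark 1.** For $p=1$, the factor $O(\log T)$ does not require solving the LP. Use the bisection hierarchy, and choose $M_I$ to minimize $D^I(M)+\operatorname{def}(M)$. By Lemma 1, this minimum is at most $2\ell(I)+\omega(I)$, which suffices for the proof. Only $O(T)$ assignment problems are solved.

## IV. Worst-Case Scenarios and Hardness

We now show that Theorem 1 is sharp. In both cases, we encode a constraint system in a scenario on the real line. A small system gives the lower bound in (1), and the systems of Section II-B give hardness. All states are rational, and each trajectory is alive on one interval.

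### A. Scenarios for $p>1$

Consider a system $Aa=\beta$ with $q$ variables, where $A_{eu}\in\{0,\pm1\}$ and $\beta_e\in\{0,1\}$. Assume that every row and column of $A$ is nonzero and has at most an absolute constant number of nonzero entries. Let $\operatorname{viol}(a)$ be the number of equations violated by $a$.

**Proposition 1.** *Let $p>1$. For every integer $L\ge1$ and every $T$ above an absolute constant, one can construct in time polynomial in $q,L,T$ a scenario with $O(qL)$ trajectories such that*

$$
\begin{aligned}
\bar d^{\,p}&\lesssim q+T\min_{a\in[0,1]^q}\operatorname{viol}(a),\\
d^p&\lesssim q+T\min_{a\in\{0,1\}^q}\operatorname{viol}(a),\\
d^p&\gtrsim\min(T,L^{1-1/p})\min_{a\in\mathbb Z^q}\operatorname{viol}(a).
\end{aligned}
$$

*Proof. Construction.* Color the equations with $1,\dots,R-1$, where $R=O(1)$, so that equations of the same color share no variable. Divide $[T]$ into $R$ consecutive *phases* of nearly equal length, numbered $0,\dots,R-1$.

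For each variable $u$ and sign $\sigma=\pm1$, create a *bundle* $(u,\sigma)$ of ground truths $x_0,\dots,x_L$ and estimates $y_0,\dots,y_L$. In phase $\varphi$, partition the bundles into *groups*, each with a *demand*:

- Each equation $e$ of color $\varphi$ and each sign $\sigma$ give the group $\{(u,\sigma A_{eu}):A_{eu}\ne0\}$, with demand $\sigma\beta_e$.
- Each remaining variable $u$ gives the group $\{(u,1),(u,-1)\}$, with demand zero.

In phase 0, all groups are of the second kind. Any two bundles lie in different groups in some phase.

Choose a rational $\delta>0$ with $\delta^p\asymp1/(LT)$. Give each group a translate of the grid $\delta\{0,\dots,L\}$, with different grids at distance at least $c$. During the phase, $x_i$ and $y_i$ of every bundle in the group stay at grid point $i$.

For demand $1$, add to the group a ground truth at point $0$ and an estimate at point $L$, alive only during that phase. For demand $-1$, interchange these two positions.

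*Upper bounds.* Given $a\in[0,1]^q$, in bundle $(u,\sigma)$ put weight $1-a_u$ on each pair $(x_i,y_i)$ and weight $a_u$ on each existing pair $(x_i,y_{i+\sigma})$. Keep these weights at all times. They cost $O(qLT\delta^p)=O(q)$.

Unused mass remains only at the ends of the grids. At point $0$ of a group, unused estimate mass minus unused ground truth mass equals $\sum\sigma a_u$, summed over its bundles, minus its demand. At point $L$, it equals the negative of this number. If the number is zero, match the unused mass at each end, at no localization cost. Otherwise, leave it unassigned.

The second case occurs in $2\operatorname{viol}(a)$ groups, each costing $O(T)$. The changes of phase cost $O(q)$. If $a$ is binary, all weights can be chosen binary.

*Lower bound.* Take optimal binary assignments, of cost $E=d^p$. In each phase $\varphi$, choose a time $t_\varphi$ with localization cost $\lesssim E/T$.

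Call a pair *permanent* if it lies within one bundle and is assigned at all the chosen times. Only $O(E)$ other pairs are assigned at any chosen time. Indeed, a pair assigned at some but not all of them incurs a switching cost. A nonpermanent pair assigned at all of them costs at least $\min(c^p/2,(\delta L)^p)\gtrsim1/T$ at one of them.

Call a group of phase $\varphi$ *good* if, at time $t_\varphi$, each of its trajectories is assigned to a living trajectory at distance less than $c$. All but $O(E/T)$ groups are good, and a good group is matched within itself.

Consider the nonpermanent pairs in good groups, and let $j$ denote the number of grid gaps crossed by such a pair. The localization bound gives $\sum j^p\lesssim E/(T\delta^p)\asymp EL$. Since $j\le L^{1/p}(1+j^p/L)$, it follows that $\sum j\lesssim EL^{1/p}$. There is therefore an index $i\in[L]$ such that, over all phases and good groups, only $O(EL^{1/p-1})$ nonpermanent pairs cross the $i$th gap.

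Let $a(u,\sigma)\in\mathbb Z$ be the net number of permanent pairs of bundle $(u,\sigma)$ crossing that gap, counted positively when the ground truth is on the left. In a good group, the net number of all crossing pairs equals the demand. Hence the numbers $a(u,\sigma)$ sum to the demand in all but $O(E/T+EL^{1/p-1})$ groups.

Set $a_u=a(u,1)$. Equation $e$ holds unless one of its groups, or the phase-0 group of one of its variables, is exceptional. Thus $\operatorname{viol}(a)\lesssim E/\min(T,L^{1-1/p})$. ∎

**Theorem 2.** *Let $p>1$. For all $K,T\ge2$, some scenario on the line with at most $K$ trajectories has*

$$
d/\bar d\gtrsim\min(T,K^{1-1/p})^{1/p}.
$$

*Moreover, there is $\kappa_1>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to approximate $d$ within the factor $\kappa_1T^{1/p}$.*

*Proof.* The system $a_1+a_2=1$, $a_1-a_2=0$ has the solution $(1/2,1/2)$ and no integer solution. Proposition 1 with $L\asymp K$ gives the first claim when $K$ and $T$ exceed a constant. Otherwise, $d/\bar d\ge1$ suffices.

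For the second claim, take a system from (H1) with $\varepsilon=1/T$. Replace each equation $\sum_ua_u\equiv\beta_e\pmod2$ by

$$
\sum_ua_u-z_e-z'_e=\beta_e,\qquad z_e-z'_e=0,
$$

with new variables $z_e,z_e'$. A binary solution of the original equation extends to a binary solution of this pair. An integer solution of the pair solves the original equation modulo 2.

Take $L=\lceil T^{p/(p-1)}\rceil$. Proposition 1 gives $d^p\lesssim q$ in the first case of (H1), and $d^p\gtrsim Tq$ in the second. ∎

### B. Scenarios for $p=1$

The preceding argument uses that one long assignment costs much more than many short ones of the same total length. This fails for $p=1$. We instead build an obstruction that has to be paid for separately on many time scales.

Let $\pi_1,\dots,\pi_r$ be permutations of $[q]$, where $r$ is an absolute constant, and define

$$
\eta=\min_{f:[q]\to\{\pm1\}}\big|\{(i,j):f(i)=f(\pi_j(i))\}\big| .
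\tag{4}
$$

**The graph.** Form a graph $B$ from $r$ triangles $\{0,j',j''\}$, $j\in[r]$, that share the vertex $0$, by attaching one pendant vertex to each of these $2r+1$ vertices. Its adjacency matrix has the form

$$
A_B=\begin{pmatrix}A_0&I\\ I&0\end{pmatrix},
$$

so $A_B^{-1}$ is an integer matrix.

Let $G$ have vertices $(\alpha,i)$, where $i\in[q]$ and the *type* $\alpha$ is a vertex of $B$. Each edge $\alpha\alpha'$ of $B$ gives the edges $(\alpha,i)(\alpha',i)$, except that $j''0$ gives the edges $(j'',i)(0,\pi_j(i))$. Fix a cyclic order of the neighbors of each vertex.

**The surface.** Give each type positive integers $w_\alpha,h_\alpha$, and write $w_v,h_v$ for the values at a vertex $v$ of that type. Each edge $uv$ of $G$ has a parallelogram, called a *tile*. In the *chart of $v$*, with horizontal coordinate $\xi$ and height $t$, the tile is spanned by

$$
(w_v,h_v)\quad\text{and}\quad(-w_u,h_u).
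$$

The chart of $u$ shows the same tile reflected by $\xi\mapsto-\xi$. The two sides parallel to $(w_v,h_v)$ in the chart of $v$ are the *$v$-rungs* of the tile. Its *diagonal* joins its lowest and highest corners. These corners are also joined by a left and a right *boundary path*, each consisting of two rungs.

For every $v$, glue the upper $v$-rung of each incident tile to the lower $v$-rung of the next tile in the cyclic order, by a translation in the chart of $v$. The tiles at $v$ form a cylinder $C_v$. All tiles together form a surface $\Sigma(w,h)$, flat away from the corners.

Height is well defined modulo one on $\Sigma$, with corners at height zero. Let $\widetilde\Sigma$ consist of the pairs $(P,t)\in\Sigma\times\mathbb R$ such that $t$ is congruent to the height of $P$. Each tile has one lift to $\widetilde\Sigma$ for every integer height of its lowest corner.

**Lemma 4.** *Fix a type $\alpha$, and set*

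$$
w'_\alpha=w_\alpha-\sum_{\alpha'\sim\alpha}w_{\alpha'},\qquad
h'_\alpha=h_\alpha+\sum_{\alpha'\sim\alpha}h_{\alpha'},
\tag{5}
$$

*leaving the other values unchanged. If $w'_\alpha>0$, then $\Sigma(w',h')$ is another tiling of the same flat surface, with the same corners and heights. Only the rungs of vertices of type $\alpha$ change.*

*Proof.* The cylinders of type $\alpha$ have disjoint interiors. Unroll one of them, $C_v$, into the plane. It becomes the region between a polygonal line $\Lambda$, with steps $(-w_u,h_u)$, and its translate $\Lambda+(w_v,h_v)$. Its period is $e=\sum_{u\sim v}(-w_u,h_u)$.

Since $\Lambda+e=\Lambda$, the second boundary is also $\Lambda+(w'_v,h'_v)$. The vector $(w'_v,h'_v)$ has positive entries, so sweeping the steps of $\Lambda$ along it tiles the same region. Modulo $e$, the new tile of $uv$ has the same lower and upper $u$-rungs as the old one. All other gluings are therefore unchanged. ∎

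Call (5) a *twist*. A *round* twists every type once, in a fixed order. Fix an integer $S\ge1$. Starting from $h^0\equiv1$, define $h^s$ by $s$ rounds. Starting from $w^S\equiv1$, define $w^s$ by running the rounds backward. All values are positive integers. We obtain tilings of one surface, at *levels* $s=0,\dots,S$.

Put $H_s=\min_\alpha h^s_\alpha$ and $H=H_S$. Then

$$
2H_s\le H_{s+1}\lesssim H_s,\qquad h^s_\alpha\asymp H_s,\qquad w^s_\alpha\asymp H/H_s .
\tag{6}
$$

To see this, note that a round at least doubles the minimum of $h$ and multiplies its maximum by at most a constant. It also makes each entry at least as large as the previous entries at that type and its neighbors. Since $B$ is connected and of constant size, the entries of $h^s$ are comparable. The same argument applies backward to $w^s$. The last estimate follows because the total area $\sum_{uv}(w_uh_v+w_vh_u)$ is the same at all levels. By monotonicity, the size estimates also hold between the twists of a round.

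**The trajectories.** At level 0, every tile has a horizontal diagonal joining its two middle corners. Call the interior of this segment a *bar*. The points of $\Sigma$ of integer height are exactly the corners and the points of the bars.

Choose a rational $\delta\asymp1/H$ so that each bar, scaled by $\delta$, is shorter than $c$. Place the scaled bars on the real line at mutual distances at least $c$.

A lifted rung or diagonal of any of the tilings now defines a trajectory. It is alive at the times $t\in[T]$ strictly between the heights of its ends, and its state is the position of its point of height $t$. Let $\mathbf X$ consist of the nonempty trajectories of the level-$S$ diagonals, and $\mathbf Y$ of those of the level-$S$ rungs.

### C. Analysis for $p=1$

**Proposition 2.** *Let $p=1$. If $T\ge CH$ for a sufficiently large constant $C$, the scenario has $O(qT)$ trajectories, and*

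$$
\bar d\lesssim qT,\qquad d\lesssim(q+\eta S)T,\qquad \eta ST\lesssim d+qT .
$$

*Proof.* Each tile has $O(T)$ lifts meeting the heights $[1,T]$, which bounds the number of trajectories.

*Step 1: The relaxed solution.* Consider the diagonal and one boundary path of a lifted tile, in any of the tilings. At an integer height other than those of their three corners, they are joined by a horizontal segment containing no corner. This segment lies in one bar. By (6), assigning the diagonal to the rung of the path that is currently alive has total localization cost

$$
\lesssim1+\delta\,(H/H_s)\,H_s\lesssim1.
\tag{7}
$$

At level $S$, give weight $1/2$ to this assignment for each of the two boundary paths of each tile. Every rung borders two half tiles, so it receives weight one while alive. Leave the remaining weight unassigned. Each tile incurs $O(1)$ localization and switching cost, so $\bar d\lesssim qT$.

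*Step 2: The binary solution.* Call a formal sum $x-y-y'$ *elementary* if $x$ is the diagonal of a lifted tile, and $y,y'$ are the lower and upper rungs of one of its boundary paths. Such a sum gives the net degrees of the following flow. Up to the height where $y$ meets $y'$, use an arc from $x$ to $y$ and an arc from an empty trajectory to $y'$. After that height, interchange $y$ and $y'$. By (7), this flow contributes $O(1)$ to the bound in Lemma 3.

Flows can be added and reversed. It therefore suffices to write $\mathbf X-\mathbf Y$, up to empty trajectories, as a signed sum of $O((q+\eta S)T)$ elementary sums. In the rest of this step, a rung or diagonal stands for the sum of its lifts.

Assign to the vertices $(0,i)$ the values of a minimizer $f$ in (4). This extends to a labeling of $G$ by $\pm1$ in which exactly $\eta$ edges have equal labels at their ends. For each edge, fix one endpoint $v$. Choose the right boundary path of its tile, in the chart of $v$, if $v$ has label $1$, and the left path otherwise. When the two ends have different labels, either endpoint gives the same choice. Make these choices in every tiling, and put

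$$
Z=\sum(\text{chosen paths})-\sum(\text{all rungs}).
$$

At level $S$, the sum $\mathbf X-\mathbf Y-Z$ consists of $O(qT)$ elementary sums. At level 0, all rungs have height one, so $Z$ contains only empty trajectories. It remains to follow $Z$ through the twists.

A twist at $v$ changes only the terms that are $v$-rungs. Let $y_e^-$ and $y_e^+$ be the lower and upper $v$-rungs of an incident tile $e$. In the chart of $v$, the right path contains $y_e^-$ and the left path contains $y_e^+$. Every $v$-rung equals $y_e^+$ for exactly one $e$. The terms in question are thus

$$
\sum_{e\ni v:\ \text{right path chosen}}(y_e^--y_e^+).
$$

This vanishes if all tiles at $v$ make the same choice, which is true for all but at most $2\eta$ vertices.

At the other vertices, $y_e^--y_e^+$ equals the right path minus the left path, up to rungs that the twist does not change. The difference of the two paths is a difference of elementary sums, both before and after the twist. Hence each round changes $Z$ by $O(\eta T)$ elementary sums. This proves $d\lesssim(q+\eta S)T$.

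*Step 3: Assignments as trapezoids.* Take optimal binary assignments. A *run* is a pair together with a maximal interval $J$ during which the pair is assigned, both members are alive, and at each time they lie on a common bar. Let $E_J$ be its localization cost, so $\sum E_J\le d$.

There are $O(d+qT)$ runs. Indeed, a run starts at the first living time of one of its members, or at a change of assignment, or just after a time at which the pair costs at least $c/2$. Also, there are only $O(d)$ occurrences of a trajectory being alive at a time when it belongs to no run.

We claim that the two members of a run bound an immersed trapezoid in $\widetilde\Sigma$ between the heights $\min J$ and $\max J$. They satisfy $|d\xi/dt|\le1/H<1$, whereas level-0 rungs satisfy $|d\xi/dt|\ge1$. Thus, in one time step, each member leaves a bar, crosses one of the two upper sides of its level-0 tile, and reaches the bar of the next tile. The two upper sides lead to different tiles, since no edge of $G$ joins two vertices of degree one. Both members therefore cross the same side. The two triangles adjoining that side form a convex quadrilateral containing both unit pieces. Joining the regions between these pieces over all steps proves the claim.

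The members are straight and do not cross, so the width of the trapezoid is a positive affine function of height. Its two horizontal sides therefore have total length

$$
\frac{2E_J}{\delta|J|}\asymp\frac{HE_J}{|J|}.
\tag{8}
$$

*Step 4: A direction field on each scale.* The level-$S$ diagonals and rungs triangulate $\widetilde\Sigma$. On each triangle, choose the horizontal direction pointing away from its diagonal side. This field reverses across every diagonal and every rung.

For $0\le s\le S$, reverse the field on every trapezoid with $|J|>H_s$, counting overlaps with multiplicity. This removes the discontinuities along the nonhorizontal sides of those trapezoids, and may create new ones along their horizontal sides. Let $\Gamma_s$ be the resulting set of discontinuities in the region $1<t<T$.

Let $|\Gamma_s|_s$ be its length after the rescaling

$$
(\xi,t)\mapsto(\xi H_s/H,\ t/H_s).
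\tag{9}
$$

A piece of a level-$S$ rung or diagonal between consecutive integer heights has rescaled length $O(1/H_s)$. By Step 3, all but $O(d+qT)$ such pieces lie on sides of the trapezoids of runs. Together with (8), this gives

$$
|\Gamma_s|_s\lesssim\frac{d+qT}{H_s}
+\sum_{|J|\le H_s}\frac{|J|}{H_s}
+\sum_{|J|>H_s}\frac{E_JH_s}{|J|},
$$

where the sums are over runs. Since $H_{s+1}\ge2H_s$, each run contributes $O(1+E_J)$ to the sum over all $s$. Consequently,

$$
\sum_{s=0}^S|\Gamma_s|_s\lesssim d+qT .
\tag{10}
$$

*Step 5: Every scale contributes.* Fix $s$. On each lifted level-$s$ tile contained in $1<t<T$, choose a direction that the field takes on at least half its area. Call a side *bad* if the choices on its two adjacent tiles disagree in a common chart.

By (6), two tiles glued along a side and rescaled by (9) are piecewise affinely equivalent to a $2\times1$ rectangle, with bounded distortion. If the side is bad, each direction occupies at least a quarter of this rectangle. The relative isoperimetric inequality for the rectangle then shows that the two tiles contain a part of $\Gamma_s$ of rescaled length $\gtrsim1$. Each tile has four sides, so there are $O(|\Gamma_s|_s)$ bad sides.

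Let $Q_i$ be the tile of the edge from $(0,i)$ to its pendant neighbor, viewed in the chart of $(0,i)$. For each pair $(i,j)$, walk through adjacent tiles from $Q_i$ to $Q_{\pi_j(i)}$, along the cylinders of

$$
(0,i),\quad(j',i),\quad(j'',i),\quad(0,\pi_j(i)).
$$

This walk has bounded length. It changes chart three times, so it interchanges left and right.

Each step changes the height of the lowest corner by some $\pm h^s_\alpha$. The total change is thus an integer combination of the $h^s_\alpha$ with bounded coefficients. We can cancel it by detours. Going from $Q_i$ to the cylinder of $(\alpha,i)$, once around that cylinder, and back the same way preserves left and right, and changes the height by $\pm(A_Bh^s)_\alpha$. Since $A_B^{-1}$ is an integer matrix, boundedly many detours make the total change zero.

For each integer $\tau\in[T/3,2T/3]$, lift these walks so that the first tile, and hence the last, has its lowest corner at height $\tau$. Since $T\ge CH$, the lifts stay in $1<t<T$. Let $f_\tau(i)\in\{\pm1\}$ record the chosen direction on the corresponding lift of $Q_i$.

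If the lifted walk for $(i,j)$ crosses no bad side, then $f_\tau(\pi_j(i))=-f_\tau(i)$. By (4), at least $\eta$ walks cross a bad side for each $\tau$.

Each side of $\widetilde\Sigma$ is used by only $O(1)$ lifted walks. This is because $G$ has bounded degree, the walks have bounded length, and a walk together with the position of the side in it determines $\tau$. There are therefore $\gtrsim\eta T$ bad sides, and so $|\Gamma_s|_s\gtrsim\eta T$. Inserting this in (10) completes the proof. ∎

**Theorem 3.** *Let $p=1$. For all $K,T\ge2$, some scenario on the line with at most $K$ trajectories has*

$$
d/\bar d\gtrsim\log\min(K,T).
$$

*Moreover, under the Unique Games Conjecture, there is $\kappa_2>0$ such that, for every sufficiently large fixed $T$, it is NP-hard to approximate $d$ within the factor $\kappa_2\sqrt{\log T}$.*

*Proof.* Take $q=r=1$, so that $\eta=1$, and apply Proposition 2 with $\lceil CH\rceil$ time steps. For $S$ above a constant, it gives $d/\bar d\gtrsim S$. By (6), the numbers of time steps and trajectories are $2^{O(S)}$. We may therefore take $S\asymp\log\min(K,T)$ and append empty time steps. If $\min(K,T)$ is bounded, $d/\bar d\ge1$ suffices.

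For the second claim, choose $S\asymp\log T$ with $CH\le T$, and take a system from (H2) with $\varepsilon=1/S$. Color its constraints with $r-1=O(1)$ colors so that constraints of one color share no variable.

We define permutations of the pairs $(i,\tau)$, where $i$ is a variable and $\tau=\pm1$. For a constraint $f(i)=\sigma f(i')$ of color $j$, let $\pi_j$ interchange $(i,\tau)$ and $(i',-\sigma\tau)$. On all other pairs, let $\pi_j(i,\tau)=(i,-\tau)$. Let $\pi_r$ act by this last rule everywhere.

The labeling $(i,\tau)\mapsto\tau f(i)$ shows that $\eta$ is at most four times the minimum number of violated constraints. Conversely, take any labeling of the pairs, and let $f(i)$ be the label of $(i,1)$. Each constraint violated by $f$ forces an equality counted in (4) at one of its variables. So $\eta$ is within constant factors of that minimum.

Proposition 2 now gives $d\lesssim qT$ in the first case of (H2). In the second case, it gives $d\gtrsim qT\sqrt S$ once $S$ is large. ∎

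Theorems 1–3 together prove (1).

## V. Conclusions

We have determined the worst-case error of the relaxed TGOSPA metric, up to constant factors, for every exponent, number of trajectories and horizon. The error factor is logarithmic for $p=1$ and polynomial for every $p>1$. This gives a reason to prefer $p=1$ when the relaxed value is meant to stand in for the exact one. For $p>1$, the loss is unavoidable: as a function of $T$, the relaxation is an optimal polynomial-time approximation up to a constant, unless P = NP.

For $p=1$, the gap of the relaxation is settled, but the best polynomial-time factor is not. It is $O(\log T)$ and, under the Unique Games Conjecture and P ≠ NP, it is $\Omega(\sqrt{\log T})$. The connection with Max-Cut suggests asking whether a semidefinite relaxation attains the smaller order. Our worst-case scenarios also place many targets within one cut-off distance, so sharp bounds in terms of local target density would be of practical interest.
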